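\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\Rf}{\mathcal{R}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Li}{\mathrm{Li}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{Proper Multicalibeating and the Joint Binning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Foster and Hart (2026) calibeat $N$ forecasters under all bounded, or all
Lipschitz, proper scoring rules at once by passing to the joint binning. If
each forecaster has $k$ bins, this binning has $k^N$, whereas for a single
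scoring rule the error grows only logarithmically in $N$. We ask how much of
the joint binning is required by properness, and show that the answer depends
on the number $q$ of states. When $q\ge 2N+2$, all of it is: for Lipschitz
rules, the error $k^N\ln t/t$ of the simple calibeating procedure is optimal
up to an absolute constant. When $q<N$, the joint binning can be replaced,
online, by a binning with roughly $(Nk/q)^q$ bins, and the error of every
procedure reflects roughly that many bins. For a fixed number of states this
gives the rates $1/t$ (Lipschitz rules) and $1/\sqrt t$ (bounded rules), up to
logarithms, with coefficients that are polynomial in $N$ and $k$. For
Lipschitz rules, polynomial growth in $N$ is unavoidable from three states on,
while with two states the growth is logarithmic.
\end{abstract}

\tableofcontents

\section{Introduction}

A forecaster sorts periods into bins according to what he announces, and his
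refinement score tells how useful this sorting is. To \emph{calibeat} him
(Foster and Hart 2023) is to obtain, online, a score that is as good as his
refinement score. The calibeating is \emph{proper} (Foster and Hart 2026) if
one sequence of forecasts does this for all bounded proper scoring rules, and
\emph{proper-Li} if it does so for all Lipschitz ones. Against one reference
forecaster with $k$ bins, the errors after $t$ periods are of order
$\sqrt{k/t}$ and $k\ln t/t$, respectively.

Now let there be $N$ reference forecasters. Foster and Hart (2026, Section 5.5)
merge them into one, whose bins are the $k^N$ combinations of announcements.
This \emph{joint binning} preserves the rates in $t$, but the bounds say
nothing until $t$ is exponential in $N$. For a given scoring rule there is no
need to wait so long: one calibeats each reference separately and learns to
follow the best (Chen, Huang, Jordan, and Luo 2026). But different scoring
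rules may disagree on who is best. We therefore ask:

\begin{quote}
\emph{Is the joint binning only a convenient device, or must a forecaster who
serves all proper scoring rules pay for its bins?}
\end{quote}

The answer is governed by the number $q$ of states, which does not appear in
the proper-Li bound at all.

\textbf{With many states, every joint bin must be paid for.} If $q\ge 2N+2$,
the least possible proper-Li error is asymptotically between $1/256$ and $2$
times $k^N\ln t/t$ (Theorem \ref{th:many}). Thus no procedure improves by more
than an absolute constant on forecasting the past average of the current joint
bin, although each comparison is with a single reference that has only $k$
bins.

\textbf{With fewer states, the joint binning can be thinned.} If $q<N$, one can
sort the periods online into roughly $(Nk/q)^q$ bins, so that the refinement
score is nearly as good as that of every reference under every rule (Theorem
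\ref{th:thin}). No assumption is made on the states or on the references.
Calibeating this binning gives, for each fixed $q$, errors of order $1/t$ and
$1/\sqrt t$ up to logarithms, with coefficients that are polynomial in $N$ and
$k$.

\textbf{No procedure does much better.} Lower bounds of the same form hold for
all procedures and all $N,k,q,t$ (Theorem \ref{th:main}). For instance, with
three states the proper-Li error is eventually at least of order $Nk^2\ln t/t$.
Two states are exceptional: there the dependence on $N$ is logarithmic (Theorem
\ref{th:two}).

The number $(Nk/q)^q$ has a geometric meaning. A reference with $k$ bins lets
a decision maker use $k$ decisions. A problem with $k$ decisions divides the
simplex into $k$ convex best-reply regions, and superimposing $N$ such
divisions produces up to about $(Nk/q)^q$ cells. For the lower bounds we force
the forecaster to estimate one probability per cell. For the upper bounds we
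show that a few decision problems per reference, rarely revised, can stand in
for all scoring rules.

\subsection{Related Work}

Quadratic multicalibeating is studied by Foster and Hart (2023) and by Lee,
Noarov, Pai, and Roth (2022). Chen et al.\ (2026) obtain the error
$O((k\ln t+\ln N)/t)$ for any one mixable rule, and $O(\sqrt{(kq+\ln N)/t})$
for any one bounded rule, by procedures that depend on the rule. They, and
Fichtl, Guzm\'an, and Mehta (2026), also give simultaneous guarantees against
one reference. Chernov and Vovk (2009) compete with many experts under
finitely many mixable rules.

Our problem is a case of online omniprediction (Gopalan, Kalai, Reingold,
Sharan, and Wieder 2022), with the relabelings of the references as benchmarks.
For two states, Okoroafor, Kleinberg, and Kim (2025) obtain the rate $t^{-1/2}$
for bounded proper rules and finite-valued benchmarks, and Liu, Luo, and
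Ratliff (2026) show that $t^{-2/3}$ is the optimal rate for Lipschitz proper
rules and real-valued benchmarks (both up to logarithms). For more states, the
general bounds of Hu, Tian, and Yang (2026) and Rivkin, Okoroafor, and Kim
(2026) have exponents of $t$ that deteriorate with $q$. The latter paper also
proves lower bounds, which separate two states from three and rely on
benchmarks with many values. Here each reference has only $k$ values, the fast
rates are available, and the issue is their coefficient. We know of no earlier
way to attain these rates for $q\ge3$ with a coefficient that is subexponential
in $N$, and of no earlier lower bound that is exponential in $N$. Techniques
that we borrow are credited where they are used.

\subsection{Outline of the paper}

Section \ref{s:setup} gives the definitions, and Section \ref{s:main} states
the general bounds. Section \ref{s:lower} proves the lower bounds, Section
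\ref{s:thin} the upper bounds, and Section \ref{s:two} treats two states. The
Appendix proves an inequality for Lipschitz rules and a general result on
approachability with few revisions.

\section{The Setup\label{s:setup}}

We use the framework of Foster and Hart (2026). The set of states is
$A=\{1,\ldots,q\}$ and the set of forecasts is $C=\Delta(A)$. State $a$ is
identified with the unit vector $e_a$, and an affine function on $C$ with the
vector of its values at the $e_a$. Norms are Euclidean, and $x_+=\max\{x,0\}$.

\subsection{Scoring Rules and Scores}

A scoring rule $L$ is given by loss vectors $\LL(c)\in\R^A$ for $c\in C$. Its
entropy is $H(p)=p\cdot\LL(p)$, its divergence is
$D^L(p,c)=p\cdot\LL(c)-H(p)$, and it is \emph{proper} if $D^L\ge0$. It is
$\mu$\emph{-bounded} if always $\|\LL(c)-\LL(c')\|\le\mu$, and
$\mu$\emph{-Lipschitz} if always $\|\LL(c)-\LL(c')\|\le\mu\|c-c'\|$. The
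$1$-bounded proper rules form the class $\mathcal L_1$, and the $1$-Lipschitz
proper rules the class $\mathcal L_1^{\Li}$.

Given states $a_s$, forecasts $c_s$, and bins $i_s$, let $n_t(i)$ and
$\bar a_t(i)$ be the size and the state average of bin $i$ at time $t$. The
$L$-Brier score and the $L$-refinement score are
\begin{align}
\Br_t^L(\mathbf c)&=\frac1t\sum_{s\le t}D^L(a_s,c_s),\notag\\
\Rf_t^L(\mathbf i)&=\min_\phi\Br_t^L(\phi(\mathbf i))
=\frac1t\sum_i n_t(i)H(\bar a_t(i))-\frac1t\sum_{s\le t}H(a_s),\label{eq:R}
\end{align}
where $\phi$ ranges over the maps from bins to forecasts. Refining a binning
cannot increase $\Rf_t^L$, and adding a constant vector to $\LL$ changes
neither score.

We use two known results on calibeating a single binning $\mathbf i$ with at
most $M$ bins, when $i_s$ is known before $c_s$ is chosen.
\begin{description}
\item[(C1)] Forecasting the past state average of the current bin guarantees
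$\Br_t^L(\mathbf c)-\Rf_t^L(\mathbf i)\le2M(\ln t+1)/t$ for all sequences and
all $L\in\mathcal L_1^{\Li}$ (Foster and Hart 2026, Section 5.3).
\item[(C2)] One stochastic procedure guarantees
$\E[\Br_t^L(\mathbf c)-\Rf_t^L(\mathbf i)]\le O(\sqrt{Mq/t})$, with an absolute
constant, for all sequences and all $L\in\mathcal L_1$ (Chen et al.\ 2026,
Corollary 3.2 and the comment after it, based on Luo, Senapati, and Sharan
2024).
\end{description}

\subsection{Proper Multicalibeating}

There are $N$ reference sequences $\mathbf b^1,\ldots,\mathbf b^N$ with values
in $B=\{1,\ldots,k\}$; throughout, $N,k,q\ge2$. A procedure $\zeta$ chooses
$c_s$, possibly at random, after seeing the past and the current \emph{profile}
$b_s=(b_s^1,\ldots,b_s^N)$. The least error that can be guaranteed at time $t$
for a class $\mathcal C$ of rules is
\[
\Er_t(\mathcal C):=\inf_\zeta\ \sup_{L\in\mathcal C}\ \max_{n}\
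\max_{\mathbf a_t,\mathbf b_t}\
\E\big[\Br_t^L(\mathbf c)-\Rf_t^L(\mathbf b^n)\big].
\]
We write $\Er_t=\Er_t(\mathcal L_1)$ and
$\Er_t^{\Li}=\Er_t(\mathcal L_1^{\Li})$.

\section{The Effective Number of Bins\label{s:main}}

Put
\[
m:=\min\{N,q\},\qquad \ell:=\lfloor N/m\rfloor(k-1)+1 .
\]
Then $Nk/(2m)\le\ell\le Nk/m$; for the first inequality, note that
$2\ell-(\lfloor N/m\rfloor+1)k=(\lfloor N/m\rfloor-1)(k-2)\ge0$.

\begin{theorem}\label{th:main}
There is an absolute constant $\alpha$ such that, with $P=(Nkq)^\alpha$, for
all $N,k,q,t\ge2$,
\begin{alignat*}{2}
\frac1P\min\Big\{1,\frac{\ell^m}{t}\Big\}&\le\Er_t^{\Li}
&&\le P\,\frac{(11\ell)^m(\ln t)^5}{t},\\
\frac1P\min\Big\{1,\frac{\ell^m}{t}\Big\}^{1/2}&\le\Er_t
&&\le P\,\Big(\frac{(11\ell)^m(\ln t)^4}{t}\Big)^{1/2}.
\end{alignat*}
\end{theorem}

Compare this with (C1) and (C2). Up to logarithms and a polynomial of fixed
degree, for both classes of rules the $N$ references are as hard as a single
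one with
\[
\begin{tabular}{|ll|}\hline
$k^N$ bins & when $N\le q$,\\
$(\Theta(Nk/q))^q$ bins & when $N\ge q$.\\ \hline
\end{tabular}
\]

\noindent\textbf{Remarks.} \emph{(a)} The lower bounds allow the procedure to
know $t$. The proper-Li upper bound holds for one procedure and all $t$, at the
cost of another factor of $\ln t$; see Section \ref{s:thin}.

\emph{(b)} We have not optimized $\alpha$, the constant $11$, or the powers of
$\ln t$. For fixed $q$ and $k$, the proofs place the exponent of $N$ in the
proper-Li error between $q-2$ and $q$. We do not determine it exactly when
$q\ge3$.

\emph{(c)} The new upper bounds use the minimax theorem. The procedures are
stochastic, and we make no claim about their running time.

\section{Lower Bounds\label{s:lower}}

In each joint bin the states will be drawn independently from a distribution
with one unknown parameter. We give each reference a scoring rule under which
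its own bins are as good as full knowledge of these distributions. Each such
rule ignores many mistakes, but together they detect every mistake about the
parameter.\footnote{Rules that are tailored to different benchmarks and then
added up are also used in the two-state lower bound of Liu, Luo, and Ratliff
(2026).}

\subsection{From Multicalibeating to Estimation}

Let $z(c):=(c(1)-c(2))/2$.

\begin{proposition}\label{p:estimate}
Let $J\subseteq B^N$ consist of $M$ profiles, let $r,I,\kappa>0$, and for
$j\in J$ let $p_j\in C$ satisfy $p_j(1),p_j(2)\ge r+2/I$. For $u\in[-r,r]^J$
put $p_j^u=p_j+u_j(e_1-e_2)$. Suppose that for every $u$ there is a finitely
supported distribution over pairs $(n,L)$ with $L\in\mathcal C$ such that
\begin{description}
\item[(i)] for each pair, $\LL(p_j^u)$ depends on $j$ only through its $n$th
coordinate;
\item[(ii)] for all $j\in J$ and $c\in C$, the average of $D^L(p_j^u,c)$ is at
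least $\kappa\min\{2r,|z(c)-z(p_j^u)|\}^2$.
\end{description}
Then
\[
\Er_t(\mathcal C)\ge\frac{\kappa M}{It}\ln\Big(1+\frac{tr^2}{3M}\Big)
\ge\frac{\kappa}{6I}\min\Big\{\frac Mt,r^2\Big\}.
\]
\end{proposition}

\begin{proof}
Fix a procedure. Let the profiles $j_1,j_2,\ldots$ cycle through $J$, and draw
the $a_s$ independently from $p_{j_s}^u$. By (i) and (\ref{eq:R}), each pair
satisfies $t\Rf_t^L(\mathbf b^n)\le\sum_sD^L(a_s,p_{j_s}^u)$, and so
\[
t\,\E[\Br_t^L(\mathbf c)-\Rf_t^L(\mathbf b^n)]
\ge\sum_{s\le t}\E D^L(p_{j_s}^u,c_s).
\]
Let $\hat u_s$ be the point of $[-r,r]$ nearest to $z(c_s)-z(p_{j_s})$. By
(ii), the worst-case error of the procedure is at least
$(\kappa/t)\sum_s\E(\hat u_s-u_{j_s})^2$, for every $u$.

Now draw the $u_j$ independently with density $r^{-1}\cos^2(\pi u/2r)$, whose
Fisher information is $\pi^2/r^2$. An observation at profile $j$ has Fisher
information $1/p_j^u(1)+1/p_j^u(2)\le I$ about $u_j$, and the other
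observations are independent of $u_j$. The van Trees inequality (Gill and Levit
1995) bounds the Bayes mean squared error from below by the reciprocal of the
sum of the prior information and the expected sample information. Hence
\[
\E(\hat u_s-u_{j_s})^2\ge\big(I(s-1)/M+\pi^2/r^2\big)^{-1}.
\]
The sum over $s\le t$ is at least $(M/I)\ln(1+tIr^2/(\pi^2M))$. It remains to
note that the assumption on $p_j$ forces $I\ge4$, and that
$\ln(1+x)\ge\min\{1,x\}/2$.
\end{proof}

Our rules project the forecast onto a polytope and then score it
quadratically. For a finite nonempty $V\subset\R^A$, let $\psi(c)$ be the point
of $\conv(V\cup\{0\})$ nearest to $c$, and put
\[
\LL_V(c):=\tfrac12\|\psi(c)\|^2\,\mathbf 1-\psi(c).
\]

\begin{lemma}\label{l:projected}
Suppose that $2r\le\|v\|\le q^{-1/2}$ for all $v\in\conv V$, where $r>0$. Then
$L_V$ is proper and $2$-Lipschitz. If $p\in C$ satisfies $v\cdot p\le0$ for all
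$v\in V$, then $\LL_V(p)=0$, and
\[
D^{L_V}(p,c)\ge\tfrac12\min\{2r,(v\cdot c)_+/\|v\|\}^2
\qquad\text{for all }c\in C,\ v\in V.
\]
\end{lemma}

\begin{proof}
We have $p\cdot\LL_V(c)=\frac12\|\psi(c)-p\|^2-\frac12\|p\|^2$, which is
minimal at $c=p$. Since $\psi$ is $1$-Lipschitz and $\|\psi\|\le q^{-1/2}$,
each of the two terms of $\LL_V$ is $1$-Lipschitz. The assumption on $p$ gives
$\psi(p)=0$ and $D^{L_V}(p,c)\ge\frac12\|\psi(c)\|^2$. If $\psi(c)\in\conv V$
then $\|\psi(c)\|\ge2r$. Otherwise $\psi(c)+sv$ lies in the polytope for small
$s>0$, so that $(c-\psi(c))\cdot v\le0$, and thus
$\|\psi(c)\|\ge v\cdot c/\|v\|$.
\end{proof}

\subsection{With Many States the Joint Binning Is Optimal}

\begin{theorem}\label{th:many}
If $q\ge2N+2$ then
\[
\frac{k^N}{256}\le\varliminf_{t\to\infty}\frac{t\,\Er_t^{\Li}}{\ln t}
\le\varlimsup_{t\to\infty}\frac{t\,\Er_t^{\Li}}{\ln t}\le2k^N .
\]
\end{theorem}

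\begin{proof}
The upper bound is (C1) for the joint binning. For the lower bound we apply
Proposition \ref{p:estimate} with $J=B^N$.

Write $x^n(c)=(c(2n+1),c(2n+2))$ and $x(c)=(x^1(c),\ldots,x^N(c))$. Label $k$
distinct points of $\R_+^2$ of norm $1/(4N)$ by the elements of $B$. Define
$p_j$ by letting $x^n(p_j)$ be the point labeled by the $n$th coordinate of
$j$, and dividing the remaining mass, which is at least $1-\sqrt2/4$, equally
between states $1$ and $2$. The points $x_j=x(p_j)$ are distinct and have the
same norm, at most $1/4$. Let $\varepsilon=1/(4q)$, and choose
$0<r\le\varepsilon/2$ with $4r\le\varepsilon\|x_j-x_{j'}\|^2$ for all
$j\ne j'$. We may take $I=8$.

Given $u$, consider the affine functions
\[
\lambda_j^\pm(c)=\pm(z(c)-u_j)+\varepsilon\,x_j\cdot(x(c)-x_j).
\]
They vanish at $p_j^u$, and at any other $p_{j'}^u$ they are at most
$2r-\varepsilon\|x_j-x_{j'}\|^2/2\le0$. As vectors, they differ from
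$\pm(e_1-e_2)/2$ by at most $\varepsilon$ in each coordinate, and so for each
sign their convex combinations have norms in $[1/2,1]$. Lemma
\ref{l:projected}, applied to $\{\lambda_j^\pm/\sqrt q:j\in J\}$, gives two
$2$-Lipschitz proper rules $L^\pm$ whose loss vectors vanish at all the
$p_j^u$, with
\[
D^{L^\pm}(p_j^u,c)\ge\tfrac12\min\{2r,\lambda_j^\pm(c)_+\}^2 .
\]
Next, let $Q_n$ be the rule with loss
$\frac12\|x^n(c)\|^2-x^n(c)\cdot x^n(e_a)$ in state $a$. Its divergence is
$\frac12\|x^n(c)-x^n(p)\|^2$, and its Lipschitz constant is at most
$1+\sqrt q\le q$.

Give weight $1/4$ to each of $(1,L^\pm/2)$, and weight $1/(2N)$ to each
$(n,Q_n/q)$. Then (i) holds, and the average divergence is at least
\[
\frac1{16}\Big(\max_\pm\min\{2r,\lambda_j^\pm(c)_+\}^2
+\varepsilon^2\|x(c)-x_j\|^2\Big).
\]
Since $|z(c)-u_j|\le\max_\pm\lambda_j^\pm(c)_++\varepsilon\|x(c)-x_j\|$,
condition (ii) holds with $\kappa=1/32$.
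\end{proof}

\subsection{Any Number of States}

With few states we cannot give each reference coordinates of its own. Instead
we place the distributions on a lattice, and let each reference cut it along
$k-1$ parallel layers. We bend the lattice slightly, so that each of its points
can be cut off from the rest of its layer by a hyperplane.

\begin{proposition}\label{p:lattice}
Let $M=\lceil\ell^{m-1}/m\rceil$, $\Gamma=11m\ell\sqrt q$, and
$0<r\le r_0:=1/(5000\,qm^3\ell^3)$. The hypotheses of Proposition
\ref{p:estimate} can be met with $I=4m$, and with
\[
\kappa=\frac1{64m^2qN}\ \text{ for }\mathcal L_1^{\Li},\qquad
\kappa=\frac1{192m^2qNk\Gamma r}\ \text{ for }\mathcal L_1 .
\]
\end{proposition}

We first draw the consequences.

\medskip
\begin{proof}[Proof of the lower bounds in Theorem \ref{th:main}]
Use the last bound of Proposition \ref{p:estimate}, with $r=r_0$ for
$\mathcal L_1^{\Li}$ and $r=r_0\min\{1,M/t\}^{1/2}$ for $\mathcal L_1$. Since
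$m\ell\le Nk$, we have $M\ge\ell^m/(Nk)$, and $\Gamma$ and $1/r_0$ are bounded
by a fixed power of $Nkq$.
\end{proof}

The first bound of Proposition \ref{p:estimate} also retains the logarithm. For
$N\ge q$ and $t\ge(3M/r_0^2)^2$ it gives, with $c_q>0$ depending only on $q$,
\begin{equation}\label{eq:fixed-q}
\Er_t^{\Li}\ge c_q\,N^{q-2}k^{q-1}\,\frac{\ln t}{t}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{p:lattice}]
\emph{Step 1: The profiles.} By the pigeonhole principle there is a set
$X\subseteq\{1,\ldots,\ell\}^m$ of $M$ points with the same coordinate sum
$\sigma$. Assign $\lfloor N/m\rfloor$ references to each state $a\le m$. Divide
the thresholds $1,\ldots,\ell-1$ among them, $k-1$ to each, and give one of
them also the threshold $\ell$. At $x\in X$, such a reference announces one
plus the number of its thresholds $\tau$ with $\tau<x_a$; this is an element of
$B$. Unassigned references are constant. The profile determines $x$, and so we
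identify $J$ with $X$.

\emph{Step 2: The bent lattice.} Let $\delta=1/(4m\ell)$ and
$\varepsilon=1/(200m\ell^2)$. Let $\Pi$ be the orthogonal projection of $\R^m$
onto its zero-sum subspace, and write $\circ$ for the coordinatewise product.
The distribution
\[
p_x=\tfrac1m\mathbf 1+\delta\,\Pi(x+\varepsilon\,x\circ x)
\]
on the first $m$ states has all its $m$ coordinates at least $3/(4m)$, and so
we may take $I=4m$. For $c\in C$ put
$f(c)=\delta^{-1}\Pi(c(1),\ldots,c(m))+(\sigma/m)\mathbf 1$. Fix $u$. Then
\[
f(p_x^u)=x+\varepsilon\Pi(x\circ x)+(u_x/\delta)(e_1-e_2),\qquad
|f_a(p_x^u)-x_a|\le1/100 .
\]
The operator $S_xv=v+2\varepsilon\Pi(x\circ v)$ on the zero-sum subspace
satisfies $\|S_x-\Id\|\le2\varepsilon\ell$, and so
$\|S_x^{-1}-\Id\|\le4\varepsilon\ell$. Define the zero-sum vector
\[
\lambda_x(c)=S_x^{-1}\big(f(c)-f(p_x^u)\big),
\]
whose coordinates $\lambda_{x,a}$ are affine functions of $c$. Since
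$4\varepsilon\ell\cdot\sqrt2/\delta+1/100\le1/8$,
\begin{equation}\label{eq:close}
|\lambda_{x,a}(c)-(f_a(c)-x_a)|\le1/8\qquad\text{for all }c\in C.
\end{equation}
We claim that
\begin{equation}\label{eq:support}
\lambda_{x,a}(p_{x'}^u)\le0\qquad\text{for all }x'\in X\text{ with }x'_a\le x_a.
\end{equation}
This is clear if $x'=x$, and follows from (\ref{eq:close}) if $x'_a<x_a$.
Otherwise $v=x'-x$ has $v_a=0$ and $\|v\|^2\ge2$, and
\[
f(p_{x'}^u)-f(p_x^u)
=S_xv+\varepsilon\Pi(v\circ v)+\delta^{-1}(u_{x'}-u_x)(e_1-e_2).
\]
The vector $\Pi(v\circ v)$ has norm at most $\|v\|^2$, and its $a$th coordinate
is $-\|v\|^2/m$. Therefore
\[
\lambda_{x,a}(p_{x'}^u)
\le\varepsilon\|v\|^2\Big(4\varepsilon\ell-\frac1m\Big)+\frac{6r}\delta
\le-\frac\varepsilon m+\frac{6r}\delta\le0 .
\]

\emph{Step 3: The rules.} For a state $a\le m$ and a threshold $\tau$, put
$\mu(c)=2(f_a(c)-\tau)-1/2$ and $\eta=2r$, and let $L_{a,\tau}=L_V$ with
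\[
V=\{\eta\mu\}\cup\{\eta\lambda_{x,a}:x\in X,\ x_a=\tau\}.
\]
As $|f_a-\tau|\le5m\ell$ on $C$, the vectors $\mu$ and $\lambda_{x,a}$ have
norms at most $\Gamma$. By (\ref{eq:close}), their $a$th coordinate exceeds
each of their other first $m$ coordinates by at least $2$, and so their convex
combinations have norms at least $1$. Since $\eta\le1/(16\Gamma^2)$, Lemma
\ref{l:projected} applies. Also $\|\LL_V\|\le3r\Gamma$, and so $L_{a,\tau}$ is
$6r\Gamma$-bounded.

If $f_a(c)\le\tau-1/4$, all the functions in $V$ are negative at $c$, and
$\psi(c)=0$. If $f_a(c)\ge\tau+3/4$, then $\psi(c)=\eta\mu$. Indeed, for
$\lambda=0$ and for $\lambda=\lambda_{x,a}$ with $x_a=\tau$, (\ref{eq:close})
gives
\[
(c-\eta\mu)\cdot(\mu-\lambda)\ge1/8-2\eta\Gamma^2\ge0 .
\]
Thus $\LL_{a,\tau}$ is constant on each side of the slab
$\tau-1/4<f_a<\tau+3/4$. At $p_{x'}^u$ we have $\psi=\eta\mu$ if $x'_a>\tau$.
If $x'_a\le\tau$ we have $\psi=0$, by (\ref{eq:support}) and because
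$\mu(p_{x'}^u)<0$.

For a reference $n$ assigned to $a$, let $L_n$ be the sum of the $L_{a,\tau}$
over its thresholds; for the other references let $L_n=0$. Then $L_n$ is
proper and $6k\Gamma r$-bounded, and $\LL_n(p_x^u)$ depends only on the
announcement of $n$. It is also $2$-Lipschitz: the slabs are disjoint, and so
every segment splits into pieces on each of which at most one summand varies.

\emph{Step 4: The divergence.} The largest coordinate of a zero-sum vector in
$\R^m$ is at least $1/m$ of its norm. Hence
\[
\max_a\frac{\lambda_{x,a}(c)}{\Gamma}
\ge\frac{\|f(c)-f(p_x^u)\|}{2m\Gamma}
\ge\frac{\sqrt2\,|z(c)-z(p_x^u)|}{2m\Gamma\delta}
\ge\frac{|z(c)-z(p_x^u)|}{4m\sqrt q}.
\]
Applying Lemma \ref{l:projected} to $L_{a,x_a}$ for a maximizing $a$ gives
\[
\sum_nD^{L_n}(p_x^u,c)\ge\frac{\min\{2r,|z(c)-z(p_x^u)|\}^2}{32m^2q}.
\]
Choose $n$ uniformly, and pair it with $L_n/2$ for $\mathcal L_1^{\Li}$ and
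with $L_n/(6k\Gamma r)$ for $\mathcal L_1$.
\end{proof}

\section{Thinning the Joint Binning\label{s:thin}}

A \emph{binning procedure} chooses a bin $i_s$, possibly at random, on the
basis of the past states and the past and current profiles. Its bins need not
be unions of joint bins. Put
\[
\Phi:=\sum_{j=0}^{q-1}\binom{2N}{j}k^j .
\]

\begin{theorem}\label{th:thin}
Let $T\ge2$ and $Q=(kq)^{\alpha_0}(\ln T)^4$, where $\alpha_0$ is a suitable
absolute constant. For each of the two classes of rules there is a binning
procedure with at most $QN\Phi$ bins such that, for all sequences of states and
profiles,
\[
\E\Big[\max_{t\le T}\max_n\sup_L\
t\big(\Rf_t^L(\mathbf i)-\Rf_t^L(\mathbf b^n)\big)\Big]\le
\begin{cases}
Q\ln N\ln T&\text{for }\mathcal L_1^{\Li},\\
\sqrt{QT\ln N}&\text{for }\mathcal L_1 .
\end{cases}
\]
\end{theorem}

This completes the proof of Theorem \ref{th:main}, as follows.

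\medskip
\begin{proof}[Proof of the upper bounds in Theorem \ref{th:main}]
If $N\le q$ then $\ell^m=k^N$, and we apply (C1) or (C2) to the joint binning.
If $N>q$ we apply them to the binning of Theorem \ref{th:thin} with $T=t$,
conditionally on its randomization (the bins do not depend on the forecasts).
Adding the two errors gives the result, because
$\Phi\le(2eNk/q)^q\le(4e\ell)^q\le(11\ell)^q$.
\end{proof}

For Remark (a), restart the proper-Li procedure on blocks of lengths
$T=2,4,8,\ldots$. By (\ref{eq:R}), $t\Rf_t^L(\mathbf b^n)$ is at least the sum
of the corresponding quantities for the blocks, and so the total error is at
most the sum of $O(\ln t)$ block errors.

We now turn to Theorem \ref{th:thin}. By the minimax theorem we will be able to
assume that the conditional distribution $p_s$ of the state is known. We will
then bin the periods by the best replies to $p_s$ in a few small decision
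problems. Section \ref{sus:menus} describes these problems, and Section
\ref{sus:lists} shows how to choose them without knowing the scoring rule.

\subsection{Menus\label{sus:menus}}

Under a given rule, a reference uses $k$ loss vectors $v_1,\ldots,v_k$.
Choosing the best of them against $p_s$ is at least as good, in expectation, as
following the reference. But near a tie this gains nothing and adds noise, of
total order $\sqrt t$. For a Lipschitz rule we can offset the noise, because
one can always do better than the midpoint of two different loss
vectors.\footnote{Intermediate points are used for a similar purpose in
statistical aggregation; see Audibert (2007).}

\begin{lemma}\label{l:mid}
Let $L\in\mathcal L_1^{\Li}$. For all $x,c,c'\in C$ and all integers $\nu\ge1$,
\[
H(x)\le x\cdot\frac{\LL(c)+\LL(c')}2
-\frac{\|\LL(c)-\LL(c')\|^2}{24q\nu}+4^{-\nu}.
\]
\end{lemma}

See Appendix \ref{a:mid} for the proof.

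\medskip
We treat these improvements as free parameters, which makes everything linear.
Let $d=kq+k^2$. Let $\Theta\subset\R^d$ be the closed convex cone of all
$\theta=(v,\rho)$, where $v_i\in\R^A$, $\rho_{ij}\ge0$, and $\rho_{ii}=0$ for
$i,j\in B$. A \emph{decision} is a pair $y=(i,j)\in B^2$; put
$v_y=(v_i+v_j)/2$ and $\rho_y=\rho_{ij}$. For $p\in C$ and $b\in B$ define
\[
g_\theta(y;p,b)=p\cdot(v_b-v_y)+2\rho_y,\qquad
\sigma_\theta(y;b)=\rho_{ib}+\rho_{jb}+\rho_{ij}.
\]
The first is the gain of $y$ over the announcement $b$, and the second will
bound its variance.

For $\omega\in B^2$, the \emph{menu} $Y_\omega$ consists of
$(1,1),\ldots,(k,k)$ and $\omega$. Let $y(\theta,\omega,p)$ minimize
$p\cdot v_y-\rho_y$ over $y\in Y_\omega$. To break ties, fix a basis
$f_1,\ldots,f_{q-1}$ of the zero-sum vectors, and take the first decision, in a
fixed order, that is a minimizer at $p+sf_1+\cdots+s^{q-1}f_{q-1}$ for all
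small $s>0$.

\begin{lemma}\label{l:menus}
\textbf{(i)} Fix $\theta\in\Theta$, $p$, and $b$, and write
$y_\omega=y(\theta,\omega,p)$. Then
\[
\sum_{\omega\in B^2}\Big(g_\theta(y_\omega;p,b)
-\frac{\sigma_\theta(y_\omega;b)}{4k^2}\Big)\ge0 .
\]
\textbf{(ii)} For any $\omega$ and $\theta_1,\ldots,\theta_{2N}$, the tuple
$(y(\theta_h,\omega,p))_{h\le2N}$ takes at most $\Phi$ values as $p$ ranges
over $C$.
\end{lemma}

\begin{proof}
(i) Write $g_\omega=g_\theta(y_\omega;p,b)$ and $G=\sum_\omega g_\omega$. By
optimality,
\[
g_\omega\ge p\cdot(v_b-v_y)+\rho_y+\rho_{y_\omega}
\qquad\text{for all }y\in Y_\omega .
\]
Taking $y=(b,b)$ gives $g_\omega\ge\rho_{y_\omega}\ge0$, and so each $g_\omega$
is at most $G$. Now fix $\omega$, and let $y_\omega=(i,j)$. Use $y=(i,b)$ in
the menu $Y_{(i,b)}$ and $y=(j,b)$ in the menu $Y_{(j,b)}$, and add:
\[
2G\ge p\cdot(v_b-v_{y_\omega})+\rho_{ib}+\rho_{jb}
=g_\omega-2\rho_{ij}+\rho_{ib}+\rho_{jb}\ge\rho_{ib}+\rho_{jb}-\rho_{ij}.
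\]
Thus $\sigma_\theta(y_\omega;b)\le2G+2\rho_{ij}\le4G$. Sum over the $k^2$
values of $\omega$.

(ii) We use Theorem 3.6 of Mont\'ufar, Ren, and Zhang (2022): if each of $n$
functions on $\R^{q-1}$ is a maximum (or, changing signs, a minimum) of at most
$k+1$ affine functions, then there are at most $\sum_{j<q}\binom njk^j$ maximal
open regions on which all of them are affine. Apply it to the $2N$ menu minima
on the affine hull of $C$. For small $s$, no two distinct affine functions of a
menu tie at the perturbed point. This point therefore lies in one of the
regions, and the region determines the tuple.
\end{proof}

\subsection{Few Lists Suffice\label{sus:lists}}

The relevant $\theta$ depends on the rule and on the whole sequence, and we
need a guarantee for all $\theta$ together. Lemma \ref{l:menus}(i) is
Blackwell's (1956) condition for obtaining one. However, his strategy changes
$\theta$ in every period, which would create too many bins, and its total error
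is of order $\sqrt T$. What helps is that a bin can record the decisions of
\emph{two} parameters, and the refinement score may then use whichever of the
two turns out better.

\begin{theorem}\label{th:lists}
Let $\Theta\subseteq\R^d$ be a closed convex cone and $Z$ a set, and let
$w:\Theta\times Z\to\R^d$ satisfy $\|w\|\le1/2$ and
$\theta\cdot w(\theta,z)\ge0$ for all $\theta,z$. Let $T\ge2$ and
$K=8d^3\ln(1+T)$. There is a deterministic method that, for any
$z_1,\ldots,z_T$, divides the periods into at most $700d^2K^4$ consecutive
epochs and gives each epoch $e$ a list $\theta_{e,1},\ldots,\theta_{e,2d}$ in
$\Theta$, so that:
\begin{description}
\item[(i)] the epoch of period $s$ and its list depend only on
$z_1,\ldots,z_{s-1}$;
\item[(ii)] for all $t\le T$ and $\theta\in\Theta$,
\[
\sum_e\frac1{4d^2}\sum_{h,h'}
\max\{\theta\cdot W_{e,h},\,\theta\cdot W_{e,h'}\}\ge-80dK^2\|\theta\|,
\]
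where $W_{e,h}$ is the sum of $w(\theta_{e,h},z_s)$ over the periods $s\le t$
of epoch $e$.
\end{description}
\end{theorem}

See Appendix \ref{a:lists} for the proof.

\subsection{Proof of Theorem \ref{th:thin}}

Consider the finite zero-sum game in which Nature chooses the states and
profiles of $T$ periods, we choose a deterministic binning procedure with bins
in $\{1,\ldots,\lfloor QN\Phi\rfloor\}$, and we pay the quantity inside the
expectation. By the minimax theorem, it suffices to meet the bound against each
given distribution of Nature's sequences.\footnote{This is the method of the
minimax proof of calibration; see Hart (2025).} Fix one, and let $p_s$ be the
conditional distribution of $a_s$ given the past and the current profile.

\emph{Step 1: The binning.} Since $g_\theta$ and $\sigma_\theta$ are linear in
$\theta\in\R^d$, the identity
\[
\theta\cdot w(\theta',(p,b))=\frac1{10k^2}\sum_{\omega}
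\Big(g_\theta(y(\theta',\omega,p);p,b)
-\frac{\sigma_\theta(y(\theta',\omega,p);b)}{4k^2}\Big)
\]
defines a vector $w$. Each summand is a linear functional of norm at most $5$,
and so $\|w\|\le1/2$. By Lemma \ref{l:menus}(i), Theorem \ref{th:lists}
applies. Run it for each reference $n$ on $z_s=(p_s,b_s^n)$. Let $e_s^n$ be the
epoch of period $s$, let $\theta^n_{e,h}$ be the lists, and put $E=700d^2K^4$.

In period $s$ draw $h_s,h_s'\in\{1,\ldots,2d\}$ and $\omega_s\in B^2$ uniformly
and independently. The bin $i_s$ records
\begin{itemize}
\item the epochs $(e_s^1,\ldots,e_s^N)$ and the triple $(h_s,h_s',\omega_s)$;
\item the $2N$ decisions $y(\theta^n_{e_s^n,h},\omega_s,p_s)$, for $n\le N$ and
$h=h_s,h_s'$.
\end{itemize}
Along any history the vector of epochs takes at most $NE$ values. By Lemma
\ref{l:menus}(ii), at most $NE\cdot4d^2k^2\cdot\Phi\le QN\Phi$ bins are used.
Number them in order of appearance.

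A \emph{selection} $\chi$ assigns to each $(e,h,h')$ one of $h,h'$; there are
at most $2^{4d^2E}$ selections. Given $n$ and $\chi$, let $y_s$ be the recorded
decision for reference $n$ with index $\chi(e_s^n,h_s,h_s')$. It is constant on
each bin. Given also $\theta$, put
\[
X_s=g_\theta(y_s;a_s,b_s^n),\qquad \sigma_s=\sigma_\theta(y_s;b_s^n).
\]
Let $\E_s$ denote expectation given the past and the current profile. Under it,
$a_s$ has mean $p_s$ and is independent of the triple. Therefore
\[
\sum_{s\le t}\E_s\Big[X_s-\frac{\sigma_s}{4k^2}\Big]
=10\sum_e\frac1{4d^2}\sum_{h,h'}\theta\cdot W_{e,\chi(e,h,h')}.
\]
By Theorem \ref{th:lists}, on every history and for all $n,t$ and
$\theta\in\Theta$, some selection satisfies
\begin{equation}\label{eq:drift}
\sum_{s\le t}\E_s\Big[X_s-\frac{\sigma_s}{4k^2}\Big]\ge-800dK^2\|\theta\|.
\end{equation}

\emph{Step 2: From rules to finitely many parameters.} Let
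$\beta=1/(48q\lceil\ln T\rceil)$ for $\mathcal L_1^{\Li}$, and $\beta=0$ for
$\mathcal L_1$. Take a $(1/T)$-net of the ball of radius $2$ in $\R^A$ with at
most $(5T)^q$ points. Let $\Theta_0$ consist of the $\theta$ with all $v_i$ in
the net and $\rho_{ij}=\beta\|v_i-v_j\|^2$. These satisfy $\|\theta\|\le3k$.

Fix a history, $n$, $t$, and $L$; we may assume that $\|\LL\|\le\sqrt2$. For
$b\in B$ let $v_b^0$ be the loss vector at the state average of bin $b$ of
$\mathbf b^n$ (at any forecast, if the bin is empty). Choose
$\theta\in\Theta_0$ with $\|v_b-v_b^0\|\le1/T$ for all $b$. Then
\[
H(x)\le x\cdot v_y-2\rho_y+3/T\qquad\text{for all }x\in C,\ y\in B^2 .
\]
For $\beta=0$ this follows from properness. Otherwise it follows from Lemma
\ref{l:mid} with $\nu=\lceil\ln T\rceil$, since passing to the net changes each
of $x\cdot v_y$ and $2\rho_y$ by at most $1/T$. Apply it to the state average
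of each bin of $\mathbf i$, with the decision of that bin. By (\ref{eq:R}), for
every selection,
\begin{equation}\label{eq:gain}
t\big(\Rf_t^L(\mathbf i)-\Rf_t^L(\mathbf b^n)\big)
=\sum_in_t(i)H(\bar a_t(i))-\sum_{s\le t}a_s\cdot v^0_{b_s^n}
\le4-\sum_{s\le t}X_s .
\end{equation}

\emph{Step 3: The noise.} Let $\Omega$ be the set of all $(n,\theta,\chi,t)$
with $\theta\in\Theta_0$ and $t\le T$. It does not depend on the history, and
\[
\ln|\Omega|\le\ln(NT)+kq\ln(5T)+4d^2E .
\]
For each of its elements put
$F=\sum_{s\le t}\big(\E_s[X_s-\sigma_s/(4k^2)]-X_s\big)$. By (\ref{eq:drift})
and (\ref{eq:gain}), our payment is at most
\begin{equation}\label{eq:pay}
4+2400\,kdK^2+\max_\Omega F .
\end{equation}
In both cases $|X_s|\le5$. For $\mathcal L_1$ we have $\sigma_s=0$, and the
Azuma--Hoeffding bound gives $\E\max_\Omega F\le10\sqrt{2T\ln|\Omega|}$.

For $\mathcal L_1^{\Li}$, each of the two terms of $X_s$ is at most
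$\sqrt{\sigma_s/\beta}$ in absolute value, and so $X_s^2\le4\sigma_s/\beta$.
Put $\eta=\beta/(16k^2)$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\E_se^{-\eta X_s}\le\exp\big(-\eta\E_sX_s+\eta^2\E_sX_s^2\big)
\le\exp\Big(-\eta\,\E_s\Big[X_s-\frac{\sigma_s}{4k^2}\Big]\Big).
\]
Thus $\E e^{\eta F}\le1$ for each element of $\Omega$, and so
$\E\max_\Omega F\le\eta^{-1}\ln|\Omega|=768k^2q\lceil\ln T\rceil\ln|\Omega|$.

Finally, $d$, $K/\ln T$, and $E/(\ln T)^4$ are bounded by fixed powers of $kq$.
Substituting in (\ref{eq:pay}) gives both bounds. \hfill$\square$

\section{Two States\label{s:two}}

By (\ref{eq:fixed-q}), the proper-Li error grows at least linearly in $N$ once
there are three states. With two states it does not.

\begin{theorem}\label{th:two}
If $q=2$ then $\Er_t^{\Li}\le O\big(k\ln t\,\ln(Nkt)/t\big)$ for $t\ge2$, with
an absolute constant.
\end{theorem}

\begin{proof}
Call the states $0$ and $1$, and identify a forecast with the probability of
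$1$. For $L\in\mathcal L_1^{\Li}$, the loss $L(a,x)$ is $\sqrt2$-Lipschitz in
the forecast $x$. Properness gives $\partial_xL(a,x)=(x-a)w(x)$ almost
everywhere, where $w=\partial_x(L(0,x)-L(1,x))\in[0,2]$ (cf.\ Schervish 1989).
So, for the set $S$ of periods in one bin of one reference, and any forecast
$c$,
\begin{multline}\label{eq:two}
\sum_{s\in S}\big(L(a_s,c_s)-L(a_s,c)\big)\\
=\int_c^1w(x)\sum_{s\in S:\,c_s>x}(x-a_s)\,dx
+\int_0^cw(x)\sum_{s\in S:\,c_s<x}(a_s-x)\,dx .
\end{multline}
Restrict the forecasts to multiples of $1/t$. As before, the minimax theorem,
applied to the supremum of the error over $n$ and $L$, lets us assume that
$p_s$ is known. Let $c_s$ be a multiple of $1/t$ nearest to $p_s$.

Put $\Lambda=3\ln(Nkt)$. The inner sums in (\ref{eq:two}) select periods in at
most $2Nk(t+1)$ ways, each of which is predictable. Apply the Azuma--Hoeffding
inequality to the first $\nu$ selected periods, for every $\nu\le t$. With
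probability at least $1-1/t$, each of these ways then has
$|\sum(p_s-a_s)|\le\sqrt{\Lambda\nu}$, where $\nu$ is the number of periods it
selects. The complementary event adds $O(1/t)$ to the error.

Let $\nu(x)=|\{s\in S:c_s>x\}|$ and $G(x)=1+\sum_{s\in S}(c_s-x)_+$, so that
$G'=-\nu$ almost everywhere. On the good event,
\[
\sum_{s\in S:\,c_s>x}(x-a_s)\le2-G(x)+\sqrt{\Lambda\nu(x)}
\le2+\frac{\Lambda\nu(x)}{4G(x)} .
\]
The right-hand side is positive, and its integral over $[0,1]$ is at most
$2+(\Lambda/4)\ln(1+t)$. The second integral in (\ref{eq:two}) is symmetric.
Add over the $k$ bins of the reference, and divide by $t$.
\end{proof}

\noindent\textbf{Remark.} Offsetting the noise at each threshold by the gain
from properness is also the basis of the $t^{-2/3}$ bound of Liu, Luo, and
Ratliff (2026). The integral is logarithmic here because the benchmark is
constant on each bin.

\appendix
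\section{Appendix}

\subsection{Midpoints of Loss Vectors\label{a:mid}}

Step 1 below is a form of the Baillon--Haddad (1977) inequality. Step 2 is
needed because $L$ is defined only on the simplex.

\medskip
\begin{proof}[Proof of Lemma \ref{l:mid}]
Write $D=D^L$ and
\[
S(c,c')=D(c,c')+D(c',c)=(c'-c)\cdot(\LL(c)-\LL(c')).
\]
In particular, $D(c,c')\le\|c-c'\|^2$.

\emph{Step 1:} $\|\LL(c)-\LL(c')\|^2\le4qS(c,c')$. Let $w=\LL(c)-\LL(c')$, and
let $\tilde w$ be its projection onto the zero-sum vectors. If
$x=c'-\tilde w/2$ lies in $C$, then
\[
D(c',c)-\|\tilde w\|^2/2=x\cdot w=D(x,c)-D(x,c')\ge-\|\tilde w\|^2/4 .
\]
If also $c+\tilde w/2\in C$, adding the symmetric inequality gives
$S(c,c')\ge\|\tilde w\|^2/2$. For arbitrary $c,c'$ in the relative interior of
$C$, divide the segment into $n$ equal pieces $[c_i,c_{i+1}]$, so short that
this applies to each. Then
\[
S(c,c')=n\sum_iS(c_i,c_{i+1})\ge\frac n2\sum_i\|\tilde w_i\|^2
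\ge\frac12\|\tilde w\|^2 .
\]
By continuity this holds on all of $C$. Since $c\cdot w\le0\le c'\cdot w$, each
$|w(a)|$ is at most $\max w-\min w\le\sqrt2\|\tilde w\|$, which proves the
claim.

\emph{Step 2.} Given $x\in C$, let now $c_j=x+2^{-j}(c-x)$. As
$x=2c_{j+1}-c_j$,
\[
D(x,c_j)-D(x,c_{j+1})=D(c_{j+1},c_j)+S(c_j,c_{j+1}).
\]
Hence $\sum_{j<\nu}S(c_j,c_{j+1})\le D(x,c)$. Step 1 and the Cauchy--Schwarz
inequality give $\|\LL(c)-\LL(c_\nu)\|^2\le4q\nu D(x,c)$. The same holds for
$c'$, and $\|c_\nu-c'_\nu\|^2\le2\cdot4^{-\nu}$. Therefore
\[
\|\LL(c)-\LL(c')\|^2\le12q\nu\big(D(x,c)+D(x,c')\big)+6\cdot4^{-\nu}.
\]
Divide by $24q\nu$.
\end{proof}

\subsection{Approachability with Few Revisions\label{a:lists}}

Each list consists of small perturbations of Blackwell's direction, computed
relative to an ellipsoid. If the members of the list obtain similar payoffs,
the accumulated payoff moves toward the origin. If they obtain different
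payoffs, the freedom to choose among them enlarges the ellipsoid, whose volume
can grow only so much.\footnote{Counting revisions by the growth of a
determinant is familiar from linear bandits (Abbasi-Yadkori, P\'al, and
Szepesv\'ari 2011). The removal of the cone in the proof is in the manner of
Cutkosky and Orabona (2018).}

\medskip
\begin{proof}[Proof of Theorem \ref{th:lists}]
It suffices to treat $\Theta=\R^d$ with $\|w\|\le1$. Indeed, for
$\theta\in\R^d$ let $\theta^+$ be its projection onto $\Theta$, let
$\theta^-=\theta-\theta^+$, and put
\[
\tilde w(\theta,z)=w(\theta^+,z)+\theta^-/(2\|\theta^-\|),
\]
omitting the last term if $\theta^-=0$. Then $\|\tilde w\|\le1$, and
$\theta\cdot\tilde w(\theta,z)\ge0$ because $\theta^+\cdot\theta^-=0$. Moreover
$\theta'\cdot\tilde w(\theta,z)\le\theta'\cdot w(\theta^+,z)$ for every
$\theta'\in\Theta$. So the projections of the lists for $\tilde w$ serve for
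$w$.

\emph{Step 1: The method.} Put $R=80dK^2$, $\gamma=1/R$, and $\delta=1/(2K)$.
We keep an invertible matrix $S$ and a vector $\xi$, initially $S=R\,\Id$ and
$\xi=0$. The list of the current epoch is
\[
\theta_{\pm i}=(S^{-1})^\top(-\xi\pm\delta e_i),\qquad i=1,\ldots,d.
\]
Let $W_h$ be the running sums in this epoch, and $x_h=S^{-1}W_h$. The epoch is
\emph{completed} at the end of the first period in which some
$\|x_h\|\ge\gamma$. Let $\bar x$ then be the average of the $x_h$, let
$\Delta=\max\|x_h-x_{h'}\|$, and let $u=(x_h-x_{h'})/(4d^2)$ for a maximizing
pair. With $U=\Id+uu^\top/\|u\|$ (and $U=\Id$ if $u=0$), update
\[
S_{\rm new}=SU,\qquad \xi_{\rm new}=U^{-1}(\xi+\bar x).
\]
Property (i) is clear. For the analysis we stop at time $t$, and perform the
update for the last epoch even if it is not completed. Since $\|U^{-1}\|\le1$,
we always have $\|S^{-1}\|\le\gamma$, and so $\|x_h\|\le2\gamma$.

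\emph{Step 2: The ellipsoid.} In an update, $S\xi$ increases by the average
$\bar W$ of the $W_h$, and
\begin{equation}\label{eq:S}
\|S_{\rm new}^\top\theta\|\le\|S^\top\theta\|+|\theta\cdot Su|,
\qquad\text{where }Su=(W_h-W_{h'})/(4d^2).
\end{equation}
Since $\max\{a,b\}=(a+b)/2+|a-b|/2$, the term of this epoch in (ii) is at least
$\theta\cdot\bar W+|\theta\cdot Su|$. The sum in (ii) is therefore at least
\[
\xi\cdot S^\top\theta+\|S^\top\theta\|-R\|\theta\|,
\]
with the final $S$ and $\xi$. Thus (ii) will follow once we show that
$\|\xi\|\le1$.

By (\ref{eq:S}) we also have $\|S\|\le R+T\le R(1+T)$. As
$\det S=R^d\prod_e(1+\|u_e\|)$ and $\|u_e\|\le1$, it follows that
$\sum_e\|u_e\|\le2d\ln(1+T)$, that is,
\begin{equation}\label{eq:K}
\sum_e\Delta_e\le K .
\end{equation}

\emph{Step 3: The center.} The hypothesis gives $\theta_h\cdot W_h\ge0$, which
reads
\[
\xi\cdot x_{\pm i}\le\pm\delta\,x_{\pm i}(i).
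\]
Averaging over the list gives $\xi\cdot\bar x\le\delta\Delta/2$. Since
$\|\xi_{\rm new}\|\le\|\xi+\bar x\|$, in every epoch
\begin{equation}\label{eq:up}
\|\xi_{\rm new}\|^2-\|\xi\|^2\le\delta\Delta+4\gamma^2 .
\end{equation}
Suppose that the epoch is completed and $\|\xi\|\le1$. Then
$|x_h(i)|\ge\gamma/d$ for some $h$ and $i$. Say that $x_h(i)>0$; in the other
case use $+i$ in place of $-i$. We get
$\xi\cdot x_{-i}\le-\delta\gamma/d+\delta\Delta$, and so
$\xi\cdot\bar x\le-\delta\gamma/d+2\Delta$. As $4\gamma\le\delta/d$,
\begin{equation}\label{eq:down}
\|\xi_{\rm new}\|^2-\|\xi\|^2\le-\delta\gamma/d+4\Delta .
\end{equation}

Assume inductively that $\|\xi\|\le1$ at the start of each epoch so far.
Summing (\ref{eq:down}) and using (\ref{eq:K}) shows that the number of
completed epochs is at most $4Kd/(\delta\gamma)=640d^2K^4$. Summing
(\ref{eq:up}) then gives, after the latest update,
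\[
\|\xi\|^2\le\delta K+4\gamma^2(640d^2K^4+1)=\tfrac12+\tfrac25+4\gamma^2\le1 .
\]
This closes the induction, and proves both (ii) and the bound on the number of
epochs.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\leftmargin1.8em\itemindent-1.8em\itemsep0pt}
\item Abbasi-Yadkori, Y., D. P\'al, and C. Szepesv\'ari (2011), ``Improved
Algorithms for Linear Stochastic Bandits,'' \emph{NeurIPS}.
\item Audibert, J.-Y. (2007), ``Progressive Mixture Rules Are Deviation
Suboptimal,'' \emph{NeurIPS}.
\item Baillon, J.-B. and G. Haddad (1977), ``Quelques propri\'et\'es des
op\'erateurs angle-born\'es et $n$-cycliquement monotones,'' \emph{Israel
Journal of Mathematics} 26.
\item Blackwell, D. (1956), ``An Analog of the Minimax Theorem for Vector
Payoffs,'' \emph{Pacific Journal of Mathematics} 6.
\item Chen, Y., Z. Huang, M. I. Jordan, and H. Luo (2026), ``Calibeating Made
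Simple,'' arXiv:2603.22167.
\item Chernov, A. and V. Vovk (2009), ``Prediction with Expert Evaluators'
Advice,'' arXiv:0902.4127.
\item Cutkosky, A. and F. Orabona (2018), ``Black-Box Reductions for
Parameter-free Online Learning in Banach Spaces,'' \emph{COLT}.
\item Fichtl, M., C. Guzm\'an, and N. A. Mehta (2026), ``Calibeating for
General Proper Losses: A Bregman Divergence Approach,'' arXiv:2605.17269.
\item Foster, D. P. and S. Hart (2023), ``\,`Calibeating': Beating Forecasters
at Their Own Game,'' \emph{Theoretical Economics} 18.
\item Foster, D. P. and S. Hart (2026), ``Proper Calibeating,''
arXiv:2605.26703.
\item Gill, R. D. and B. Y. Levit (1995), ``Applications of the van Trees
Inequality: A Bayesian Cram\'er--Rao Bound,'' \emph{Bernoulli} 1.
\item Gopalan, P., A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder (2022),
``Omnipredictors,'' \emph{ITCS}.
\item Hart, S. (2025), ``Calibrated Forecasts: The Minimax Proof,'' in
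\emph{Matching, Dynamics and Games for the Allocation of Resources}, Springer.
\item Hu, L., K. Tian, and C. Yang (2026), ``Simultaneous Blackwell
Approachability and Applications to Multiclass Omniprediction,''
arXiv:2602.17577.
\item Lee, D., G. Noarov, M. Pai, and A. Roth (2022), ``Online Minimax
Multiobjective Optimization: Multicalibeating and Other Applications,''
\emph{NeurIPS}.
\item Liu, J., H. Luo, and L. J. Ratliff (2026), ``Omniprediction for All
Mixable Proper Losses and Beyond,'' arXiv:2610.41023.
\item Luo, H., S. Senapati, and V. Sharan (2024), ``Optimal Multiclass
U-Calibration Error and Beyond,'' \emph{NeurIPS}.
\item Mont\'ufar, G., Y. Ren, and L. Zhang (2022), ``Sharp Bounds for the
Number of Regions of Maxout Networks and Vertices of Minkowski Sums,''
\emph{SIAM Journal on Applied Algebra and Geometry} 6; arXiv:2104.08135.
\item Okoroafor, P., R. Kleinberg, and M. P. Kim (2025), ``Near-Optimal
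Algorithms for Omniprediction,'' \emph{FOCS}.
\item Rivkin, J., P. Okoroafor, and M. P. Kim (2026), ``The Sample Complexity
of Multi-Class Omniprediction,'' arXiv:2612.32399.
\item Schervish, M. J. (1989), ``A General Method for Comparing Probability
Assessors,'' \emph{Annals of Statistics} 17.
\end{list}

\end{document}
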